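\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\sch}{\mathrm{sch}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\all}{\mathrm{all}}

\title{\bf Sharp Information Thresholds for the Convexity of Indefinite Backward Stochastic Linear-Quadratic Problems with Deterministic Coefficients}
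\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
An indefinite linear-quadratic problem for a backward stochastic differential equation can be uniformly convex under partial information and have value $-\infty$ under complete information. We determine how many Brownian motions must be observed to detect this. The state has dimension $n$, the noise has dimension $d$, the coefficients are bounded and deterministic, and each martingale integrand has cost cross terms only with the state. Take the infimum of the convexity modulus over all ways of observing $k$ directions of the noise. It equals the complete-information modulus for all data exactly when $k\ge\min(d,n)$ if the directions may depend on past observations, $k\ge\min(d,n^2)$ if they are scheduled in advance, and $k=d$ if they are constant. Below these thresholds, we measure the worst-case efficiency of $k$ directions against noisy observation of all $d$. For scheduled or adaptive directions and $k<n$, the efficiency is $k/d$. For scheduled directions and $k\le n^2$, it converges to the staircase $\lfloor k/n\rfloor/n$ as $d\to\infty$.

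\section{Introduction}

Linear-quadratic (LQ) control of a backward stochastic differential equation (BSDE) goes back to Lim and Zhou~\cite{LZ}, who worked with nonnegative weights. Sun et al.~\cite{SWX} allowed indefinite weights in this backward stochastic LQ (BSLQ) problem and constructed the optimal control when the cost is uniformly convex. Further cross terms and inhomogeneous terms were handled in \cite{SWeX}, and mean-field terms by Wang and Zhang~\cite{WZ}. Sun~\cite{Sun} recently characterized the stabilizability of the associated forward system, in which the martingale integrand is an input.

A controller often sees only part of the noise. Wang et al.~\cite{WWY} solved a BSLQ problem of this kind with nonnegative weights. Li, Yu and Yue~\cite{LYY}, whose paper is the closest to ours, treated indefinite weights. Their system has two Brownian motions, the second of which is observed, and their standing assumption is uniform convexity over the controls adapted to it. They point out that the coefficient of the unobserved integrand is absent from their matrix differential equation.

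Their assumption therefore says nothing about a hidden channel, and a better informed controller may face an ill-posed problem. Suppose, however, that the assumption holds \emph{whichever} Brownian motion is observed. Must it hold under complete information? If one Brownian motion is not enough, how many are needed? The papers above fix the filtration, and we have not found these questions in the literature. Work on sensor selection, such as Le Ny et al.~\cite{LFD} and Tzoumas et al.~\cite{TCPJ}, concerns forward Gaussian systems with nonnegative weights, where convexity is never in doubt.

We answer both questions for the model of \cite{LYY} with $d$ Brownian motions and an $n$-dimensional state. As there, the coefficients are bounded and deterministic, and each integrand has cost cross terms only with the state. A \emph{$k$-sensor} observes $k\le d$ orthonormal combinations of the noise increments. The contributions are the following.

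(1) We find the least $k$ for which uniform convexity under every $k$-sensor, with a common constant, always implies uniform convexity under complete information. It is $\min(d,n)$ for adaptive sensors, $\min(d,n^2)$ for sensors scheduled in advance, and $d$ for fixed sensors (Theorem~\ref{thm:threshold}). At these thresholds the convexity constant is preserved exactly.

(2) We quantify what fewer sensors can certify (Theorem~\ref{thm:eff}). The worst-case efficiency of adaptive sensors, defined in Section~2, is $k/d$ for $k<n$ and jumps to $1$ at $k=n$. That of scheduled sensors tends to $\lfloor k/n\rfloor/n$ as $d\to\infty$, for $k\le n^2$. In this limit, additional scheduled directions help only in complete groups of $n$.

(3) In the setting $d=2$, $k=1$ of \cite{LYY}, the first question, with a common constant, has a positive answer for $n=1$ and a negative answer for every $n\ge2$. In the latter case exactly a factor $\sqrt2$ is lost in the noise coefficients (Corollary~\ref{cor:two}).

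(4) The counterexamples for scheduled sensors must withstand arbitrarily fast switching. We obtain them from the Lyapunov functions $\tr\Sigma^{2/3}$ and $\tr\Sigma^{1/2}$ of the second moment $\Sigma$ of the state.

The positive results use several known ideas. Matching moments by linear feedback comes from covariance control (see Zare et al.~\cite{ZCJG}) and is a second-order version of Gy\"ongy's mimicking~\cite{Gy}. Fast periodic switching is used for sensors in \cite{LFD}, and reading the BSDE forward is the method of \cite{LZ,SWX,LYY}. The numbers $n$ and $n^2$ also have an analogue in Choi's theorems~\cite{Choi}: on $n\times n$ matrices, $n$-positivity implies complete positivity, and $n^2$ Kraus operators suffice.

Section~2 defines the sensors and their efficiency. Section~3 proves a comparison theorem, constructs the counterexamples, and combines the two. Section~4 concludes.

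\section{Problem Formulation}

Matrices carry the inner product $\ip MN=\tr(M^\top N)$ and its norm $|\cdot|$. We write $\Sym M=M+M^\top$, and $e_1,e_2,\dots$ are the standard basis vectors. Let $W=(W_1,\dots,W_d)^\top$ be a standard Brownian motion on $[0,T]$ with augmented natural filtration $\F=\{\mathcal F_t\}$. For a subfiltration $\G$, let $L^2_\G$ be the space of $\G$-progressive $\R^m$-valued processes with $\|u\|^2:=\E\int_0^T|u|^2\dd t<\infty$. For a random vector, $\|\xi\|_2^2=\E|\xi|^2$. Sums over $j$ run from $1$ to $d$ unless indicated otherwise.

For a square-integrable $\mathcal F_T$-measurable $\xi$ with values in $\R^n$, the state $(Y,Z)$, where $Z=(Z_1,\dots,Z_d)\in\R^{n\times d}$, solves
\begin{equation}\label{state}
\dd Y=\Big[AY+Bu+\sum_jC_jZ_j\Big]\dd t+\sum_jZ_j\dd W_j,\qquad Y(T)=\xi .
\end{equation}
The cost is
\begin{equation}\label{cost}
\begin{aligned}
J(\xi;u)=\ip{GY(0)}{Y(0)}+\E\int_0^T\Big[&\ip{QY}Y+2\ip{S_0Y}u+\ip{Ru}u\\
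&+\sum_j\big(2\ip{S_jY}{Z_j}+\ip{N_jZ_j}{Z_j}\big)\Big]\dd t .
\end{aligned}
\end{equation}

\noindent{\bf Hypothesis (H1)} \ $A,B,C_1,\dots,C_d$ are bounded deterministic Borel functions.

\medskip
\noindent{\bf Hypothesis (H2)} \ $Q,R,S_0,\dots,S_d,N_1,\dots,N_d$ are bounded deterministic Borel functions and $G$ is constant. The matrices $G,Q,R,N_j$ are symmetric.

\medskip
By \emph{data} we mean a choice of $m$, $T$ and coefficients satisfying (H1) and (H2). By standard BSDE theory~\cite{PP}, \eqref{state} is uniquely solvable and $J$ is a bounded quadratic form in $(\xi,u)$. In particular, for a constant $c$ depending only on the data,
\begin{equation}\label{cont}
|J(\xi;u)-J(0;u)|\le c\,\|\xi\|_2\big(\|\xi\|_2+\|u\|\big).
\end{equation}
The \emph{convexity modulus} of $\G$ is the finite number
\[
\delta(\G)=\inf\{J(0;u):u\in L^2_\G,\ \|u\|=1\}.
\]
The uniform convexity hypothesis of \cite{LYY} reads $\delta(\G)>0$. It makes $J(\xi;\cdot)$ strictly convex and coercive on $L^2_\G$, so every $\xi$ has a unique optimal control. If $\delta(\G)<0$, then \eqref{cont} shows that the value is $-\infty$ for every $\xi$.

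Throughout, $1\le k\le d$. A \emph{$k$-sensor} is an $\F$-progressive $\R^{k\times d}$-valued process $\Theta$ with $\Theta\Theta^\top=I_k$. Its output $\beta=\int_0^\cdot\Theta\dd W$ is a $k$-dimensional $\F$-Brownian motion, and every such Brownian motion arises in this way. Let $\G^\Theta$ be the augmented natural filtration of $\beta$. We call $\Theta$ \emph{fixed} if it is a constant matrix, \emph{scheduled} if it is deterministic, and \emph{adaptive} if it is $\G^\Theta$-progressive. The problem of \cite{LYY} has the fixed sensor $\Theta=(0,1)$.

For $\bullet\in\{\fix,\sch,\ad,\all\}$, let $\delta_k^\bullet$ be the infimum of $\delta(\G^\Theta)$ over the fixed, the scheduled, the adaptive, or all $k$-sensors. Then
\begin{equation}\label{chain}
\delta_k^\fix\ge\delta_k^\sch\ge\delta_k^\ad\ge\delta_k^\all\ge\delta(\F).
\end{equation}

\noindent{\bf Problem (T)} \ For each class, find the $k$ such that $\delta_k^\bullet=\delta(\F)$ for all data.

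\medskip
For smaller $k$ we need a scale of comparison. Given $\rho\in(0,1]$, the \emph{attenuated problem} is obtained by replacing $(C_j,S_j)$ with $(\sqrt\rho\,C_j,\sqrt\rho\,S_j)$ for $1\le j\le d$. Denote its cost by $J_\rho$ and its complete-information modulus by $\delta^*(\rho)$, so that $\delta^*(1)=\delta(\F)$. This modulus describes a controller who sees all $d$ channels through noise, each with squared correlation $\rho$ (Remark~\ref{rem:noise}).

\medskip
\noindent{\bf Problem (E)} \ With $\sup\emptyset=0$, find the \emph{efficiency}
\[
\rho^\bullet(n,d,k)=\sup\big\{\rho\in(0,1]:\ \delta_k^\bullet\le\delta^*(\rho)\text{ for all data with dimensions }n,d\big\}.
\]

The next example shows how information can destroy convexity.

\begin{Example}
Let $n=m=1$, $d=2$, and
\[
\dd Y=\big[\tfrac34Y+u+Z_1+Z_2\big]\dd t+Z_1\dd W_1+Z_2\dd W_2,\qquad J=-\tfrac14|Y(0)|^2+\|u\|^2 .
\]
If $\xi=0$ and only $W_2$ is observed, then $Z_1=0$, and It\^o's formula gives
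\[
|Y(0)|^2=-\E\int_0^T\big[\tfrac12Y^2+2Yu+(Y+Z_2)^2\big]\dd t\le2\|u\|^2 .
\]
The modulus is thus at least $1/2$, and the same holds for $W_1$. Now start from $Y(0)=1$ and use $u=0$, $Z_1=Z_2=-Y$ until $T-1$, so that $\E Y(t)^2=e^{-t/2}$. Steering $Y$ linearly to zero on $[T-1,T]$ costs $O(e^{-T/2})$. Hence $\delta(\F)<0$ for large $T$. This control depends only on $(W_1+W_2)/\sqrt2$, so one well-chosen direction detects the loss.
\end{Example}

\section{Main Results}

\subsection{Connection between sensors and forward feedback systems}

We begin with the constraint that a sensor places on $Z$.

\begin{Lemma}\label{lem:Z}
Let (H1) hold, let $\Theta$ be a $k$-sensor, and let $u\in L^2_{\G^\Theta}$ and $\xi=0$. If $\Theta$ is adaptive, or if all $C_j$ vanish, then $Z=\zeta\Theta$ for an $\R^{n\times k}$-valued process $\zeta$. In particular, if $\Theta$ is scheduled, then for a.e.\ $t$ the random vectors $Z_1(t),\dots,Z_d(t)$ span a subspace of $L^2(\Omega;\R^n)$ of dimension at most $k$.
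\end{Lemma}
\begin{proof}
In either case, the BSDE
\[
\dd Y=\Big[AY+Bu+\sum_jC_j\zeta\Theta e_j\Big]\dd t+\zeta\dd\beta,\qquad Y(T)=0,
\]
has a Lipschitz, $\G^\Theta$-progressive generator. It is therefore solvable in the Brownian filtration $\G^\Theta$. The pair $(Y,\zeta\Theta)$ solves \eqref{state}, and uniqueness gives the claim.
\end{proof}

\begin{Remark}\label{rem:noise}
Adjoin independent Brownian motions $W_1',\dots,W_d'$. Give the integrand of $W_j'$ the weight $N_j$, and no drift coefficient or cross term. If the processes $\sqrt\rho\,W_j+\sqrt{1-\rho}\,W_j'$ are observed and $\xi=0$, Lemma~\ref{lem:Z} gives the integrands $\sqrt\rho\,\zeta_j$ and $\sqrt{1-\rho}\,\zeta_j$. Then $(Y,\zeta)$ has the dynamics and cost of the attenuated problem, and the modulus is $\delta^*(\rho)$.
\end{Remark}

In the other direction, consider the forward equation
\begin{equation}\label{forward}
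\dd X=\Big[AX+Bv_0+\sum_jC_jv_j\Big]\dd t+\sum_jv_j\dd W_j,\qquad X(0)=x\in\R^n .
\end{equation}
We call $(X,v)$ a \emph{feedback pair} if it has the following form for some $h\in(0,T)$. On $[0,h]$, $v_1$ is bounded and deterministic, and all other $v_j$ vanish. On $(h,T]$, $v_j=K_jX$ for $0\le j\le d$, with deterministic square-integrable Borel gains $K_j$. The Lipschitz constants in \eqref{forward} are then square integrable in time, so there is a unique strong solution, and $\E\sup_t|X(t)|^2<\infty$.

\begin{Lemma}\label{lem:realize}
Let (H1) hold and let $(X,v)$ be a feedback pair.

(i) If $\dim\operatorname{span}\{K_1(t),\dots,K_d(t)\}\le k$ for all $t\in(h,T]$, then $v_0\in L^2_{\G^\Theta}$ for a scheduled $k$-sensor $\Theta$.

(ii) If $k\ge n$, then $v_0\in L^2_{\G^\Theta}$ for an adaptive $k$-sensor $\Theta$.
\end{Lemma}
\begin{proof}
It suffices to make $X$ adapted to $\G^\Theta$. On $[0,h]$ take $\Theta=(I_k,0)$.

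(i) For $t>h$, the vectors $((K_1)_{ab},\dots,(K_d)_{ab})$, $1\le a,b\le n$, span a space of dimension at most $k$. Apply the Gram--Schmidt procedure to them, followed by the standard basis. This gives a Borel $\Theta(t)$ with $k$ orthonormal rows whose span contains these vectors. With $\widetilde K_l=\sum_j\Theta_{lj}K_j$, we have
\[
\sum_jK_jX\dd W_j=\sum_{l=1}^k\widetilde K_lX\dd\beta_l .
\]
So $X$ is the strong solution of a linear equation driven by $\beta$.

(ii) Since $k\le d$, each $F\in\R^{k\times d}$ has a polar decomposition $F=(FF^\top)^{1/2}\vartheta(F)$ with $\vartheta\vartheta^\top=I_k$. Completing the partial isometry by Gram--Schmidt makes $\vartheta$ Borel. The Araki--Yamagami inequality~\cite{AY}, applied after padding with zero rows, states that
\begin{equation}\label{AY}
\big|(F_1F_1^\top)^{1/2}-(F_2F_2^\top)^{1/2}\big|\le\sqrt2\,|F_1-F_2| .
\end{equation}
Let $F(t,x)$ be the matrix $(K_1(t)x,\dots,K_d(t)x)$ with $k-n$ zero rows appended, and set $\Theta(t)=\vartheta(F(t,X(t)))$ for $t>h$. Then
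\[
\sum_jK_jX\dd W_j=(I_n,0)\,(FF^\top)^{1/2}(t,X)\dd\beta .
\]
By \eqref{AY}, the coefficient on the right is Lipschitz in $X$, with a constant that is square integrable in time. Strong existence and pathwise uniqueness show that $X$ is $\G^\Theta$-adapted. As $X$ is continuous, $\Theta$ is $\G^\Theta$-progressive.
\end{proof}

\subsection{Comparison with complete information}

\begin{Theorem}\label{thm:compare}
Let (H1) and (H2) hold. Then:

(i) $\delta_k^\sch\le\delta^*(k/d)$;

(ii) $\delta_k^\sch\le\delta^*(r/n)$ for every integer $r$ with $1\le r\le n$ and $rn\le k$;

(iii) $\delta_k^\ad=\delta(\F)$ if $k\ge n$.
\end{Theorem}
\begin{proof}
Let $\rho$ be $k/d$, $r/n$ or $1$ in the three cases. Fix $u\in L^2_\F$ with $\|u\|=1$, and let $(Y,Z)$ be its state in the attenuated problem with $\xi=0$. Write $Z_0=u$ and
\[
L_j=\E[Z_jY^\top],\qquad M_j=\E[Z_jZ_j^\top],\qquad 0\le j\le d,
\]
setting both to zero on the null set of times where $Z_j(t)$ is not square integrable. Let $\varepsilon\in(0,1)$. Constants in $O(\cdot)$ depend only on the data.

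\medskip
{\bf Step 1: A nondegenerate second moment.}

Start \eqref{forward} at $x=Y(0)$. Divide $[0,h]$ into $n$ equal intervals and put $v_1=\sqrt{n\varepsilon/h}\,e_i$ on the $i$th one, with the other inputs zero. Then $\int_0^hv_1v_1^\top\dd t=\varepsilon I$ and $\int_0^h|v_1|\dd t=\sqrt{n\varepsilon h}$. Consequently
\[
\Delta_h:=\E[X(h)X(h)^\top]-\E[Y(h)Y(h)^\top]\longrightarrow\varepsilon I\qquad(h\to0).
\]
Fix $h$ so small that $\frac\varepsilon2I\le\Delta_h\le2\varepsilon I$, that $\E\int_0^h|u|^2\dd t\le\varepsilon$, and that both trajectories have running cost $O(\varepsilon)$ on $[0,h]$.

On $[h,T]$, solve $\dot\Delta=\Sym(A\Delta)$ with $\Delta(h)=\Delta_h$, and put $\Sigma=\E[YY^\top]+\Delta$. Then $\Delta=O(\varepsilon)$, and $\Sigma$ is uniformly positive definite. By It\^o's formula,
\begin{equation}\label{target}
\dot\Sigma=\Sym\Big(A\Sigma+BL_0+\sqrt\rho\sum_jC_jL_j\Big)+\sum_jM_j,\qquad\Sigma(h)=\E[X(h)X(h)^\top].
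\end{equation}

\medskip
{\bf Step 2: A finite family of gains.}

For $0\le j\le d$, set $\Gamma_j=L_j\Sigma^{-1/2}$ and $\Lambda_j=M_j-\Gamma_j\Gamma_j^\top$. Since $\Sigma\ge\E[YY^\top]$, a Schur complement shows that $\Lambda_j\ge0$.

The gains are indexed by $\iota=(\mathcal I,s,s')$, where $s\in\{\pm1\}^n$, $s'\in\{\pm1\}^m$, and $\mathcal I$ is a set specified below. We put $K_j^\iota=H_j^\iota\Sigma^{-1/2}$, with $H_0^\iota=\Gamma_0+\Lambda_0^{1/2}s'e_1^\top$. In case (i), $\mathcal I$ ranges over the $k$-subsets of $\{1,\dots,d\}$, and
\[
H_j^\iota=\rho^{-1/2}\mathbf 1_{\{j\in\mathcal I\}}\big(\Gamma_j+\Lambda_j^{1/2}se_1^\top\big),\qquad j\ge1 .
\]
In case (ii), $\mathcal I$ ranges over the $r$-subsets of $\{1,\dots,n\}$, and
\[
H_j^\iota=\rho^{-1/2}\Gamma_jP_{\mathcal I}+\Lambda_j^{1/2}se_{\min\mathcal I}^\top,\qquad j\ge1,\qquad P_{\mathcal I}=\sum_{i\in\mathcal I}e_ie_i^\top .
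\]
In case (iii), use the last formula with $r=n$. All these gains are square integrable, because $M_j$ is integrable.

Let a bar denote the uniform average over $\iota$. Then $\bar s=0$ and $\overline{ss^\top}=I$, and likewise for $s'$. Moreover $\overline{\mathbf 1_{\{j\in\mathcal I\}}}=\rho$ in case (i), and $\overline{P_{\mathcal I}}=\rho I$ otherwise. Hence
\begin{equation}\label{match}
\overline{K_0}\,\Sigma=L_0,\qquad\overline{K_j}\,\Sigma=\sqrt\rho\,L_j\quad(j\ge1),\qquad\overline{K_j\Sigma K_j^\top}=M_j\quad(j\ge0).
\end{equation}
In case (i), at most $k$ of $H_1^\iota,\dots,H_d^\iota$ are nonzero. In case (ii), they all lie in the $rn$-dimensional space $\{H:H=HP_{\mathcal I}\}$. In both cases $K_1^\iota,\dots,K_d^\iota$ satisfy the condition of Lemma~\ref{lem:realize}(i).

\medskip
{\bf Step 3: Fast switching.}

Let $\iota_\nu(t)=\iota_1(\nu t)$, where $\iota_1$ is a $1$-periodic step function that spends equal time at each index. Continue the trajectory of Step~1 with the gains $K_j^{\iota_\nu(t)}(t)$, and call the resulting feedback pair $(X^\nu,v^\nu)$. Its second moment $\Sigma^\nu$ solves $\dot\Sigma^\nu=\mathcal L^{\iota_\nu}\Sigma^\nu$ with $\Sigma^\nu(h)=\Sigma(h)$, where
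\[
\mathcal L^\iota\Xi=\Sym\Big[\Big(A+BK_0^\iota+\sum_jC_jK_j^\iota\Big)\Xi\Big]+\sum_jK_j^\iota\Xi(K_j^\iota)^\top .
\]
The norms of the finitely many operators $\mathcal L^\iota$ are integrable in time. By Gronwall's inequality, the $\Sigma^\nu$ are uniformly bounded and equicontinuous. For integrable functions $f^\iota$ we have $\int_h^tf^{\iota_\nu(\tau)}(\tau)\dd\tau\to\int_h^t\bar f(\tau)\dd\tau$. Thus every uniform limit point solves $\dot\Xi=\overline{\mathcal L}\,\Xi$ with $\Xi(h)=\Sigma(h)$. By \eqref{target} and \eqref{match}, the unique solution is $\Sigma$. So $\Sigma^\nu\to\Sigma$ uniformly.

The expected running cost is linear in $\Sigma^\nu$, with integrable coefficients indexed by $\iota_\nu$. By the same averaging and \eqref{match}, its integral over $[h,T]$ tends to
\[
\int_h^T\Big[\ip Q\Sigma+2\ip{S_0}{L_0}+\ip R{M_0}+\sum_j\big(2\sqrt\rho\,\ip{S_j}{L_j}+\ip{N_j}{M_j}\big)\Big]\dd t .
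\]
This is the attenuated running cost of $(Y,Z,u)$ on $[h,T]$ plus $\int_h^T\ip Q\Delta\dd t$. Similarly, $\|v_0^\nu\|^2\to\int_h^T\tr M_0\dd t$.

\medskip
{\bf Step 4: Return to the backward problem.}

Put $u^\nu=v_0^\nu$ and $\xi^\nu=X^\nu(T)$. Then $(X^\nu,v_1^\nu,\dots,v_d^\nu)$ is the solution of \eqref{state} for $(\xi^\nu,u^\nu)$. Steps 1 and 3 give
\[
\lim_\nu J(\xi^\nu;u^\nu)=J_\rho(0;u)+O(\varepsilon),\qquad\lim_\nu\|u^\nu\|^2=1+O(\varepsilon),
\]
and $\lim_\nu\|\xi^\nu\|_2^2=\tr\Delta(T)=O(\varepsilon)$. By Lemma~\ref{lem:realize}, $J(0;u^\nu)\ge\delta_k^\bullet\|u^\nu\|^2$, where $\bullet=\sch$ in cases (i) and (ii), and $\bullet=\ad$ in case (iii). With \eqref{cont} we obtain
\[
\delta_k^\bullet\,(1+O(\varepsilon))\le J_\rho(0;u)+O(\sqrt\varepsilon).
\]
Let $\varepsilon\to0$ and take the infimum over $u$. The reverse inequality in (iii) is part of \eqref{chain}.
\end{proof}

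\subsection{Construction of the counterexamples}

\subsubsection{Arbitrary sensors}

\begin{Proposition}\label{prop:all}
Let $k<\min(d,n)$ and $k/d<\rho\le1$. There are data with constant coefficients such that $\delta_k^\all>0>\delta^*(\rho)$.
\end{Proposition}
\begin{proof}
Choose unit vectors $z_1,\dots,z_d\in\R^n$, any $k+1$ of which are linearly independent. By compactness of the Grassmannian, there is $\kappa>0$ such that each $k$-dimensional subspace is at distance less than $\kappa$ from at most $k$ of them. Choose $\alpha\in(k,\rho d)$, and then $\lambda>0$ with $k+d/(\lambda\kappa^2)\le\alpha$. For $h>0$, take $m=n$, $T=1+h$ and
\[
B=I,\quad R=h^2I,\quad Q=\alpha e_1e_1^\top,\quad S_j=-z_je_1^\top,\quad N_j=I+\lambda(I-z_jz_j^\top),
\]
with all other coefficients zero. Write $y=\ip{e_1}Y$, $\eta_j=\ip{z_j}{Z_j}$ and $Z_j^\perp=Z_j-\eta_jz_j$. The running cost is
\[
h^2|u|^2+\alpha y^2+\sum_j\big(|Z_j|^2+\lambda|Z_j^\perp|^2-2y\eta_j\big).
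\]
Let $\xi=0$ and let $u$ be adapted to any $k$-sensor. By Lemma~\ref{lem:Z}, almost everywhere the columns $Z_j$ lie in a common $k$-dimensional subspace of $\R^n$. Every summand above is at least $-y^2$. If $z_j$ is at distance at least $\kappa$ from that subspace, then $|Z_j^\perp|\ge\kappa|\eta_j|$, and the summand is at least $-y^2/(\lambda\kappa^2)$. The sum is therefore at least $-\alpha y^2$, and $\delta_k^\all\ge h^2$.

In the attenuated problem, start at $Y(0)=e_1$ and use $u=0$, $Z_j=\sqrt\rho\,yz_j$ on $[0,1]$. The running cost is $(\alpha-\rho d)y^2$, and $\E y^2\ge1$ since $y$ is a martingale. On $(1,1+h]$ use $Z=0$ and $u=-Y(1)/h$. Then $Y(T)=0$ and
\[
J_\rho(0;u)\le\alpha-\rho d+(\alpha+1)h\,\E|Y(1)|^2,
\]
which is negative for small $h$.
\end{proof}

\subsubsection{Fixed and scheduled sensors}

The remaining examples have $m=n$ and, for some $g>0$,
\begin{equation}\label{model}
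B=R=I,\quad G=-gI,\quad Q=S_0=S_j=0,\quad N_j\ge0,\quad N_jC_j^\top=0 .
\end{equation}
In them, $A$ is symmetric, and $A$, $N_j$ and $\sum_jC_jC_j^\top$ are constant. The coefficients are defined on $[0,\infty)$, and $T$ is chosen last.

\begin{Lemma}\label{lem:negative}
For such data, if $2A<\rho\sum_jC_jC_j^\top$, then $\delta^*(\rho)<0$ for all large $T$.
\end{Lemma}
\begin{proof}
Start the attenuated equation at $e_1$ and use $u=0$, $Z_j=-\sqrt\rho\,C_j^\top Y$ until $T-1$. The running cost vanishes, and
\[
\frac{\mathrm d}{\mathrm dt}\E|Y|^2=\E\Big\langle\Big(2A-\rho\sum_jC_jC_j^\top\Big)Y,\,Y\Big\rangle .
\]
So $\E|Y(T-1)|^2\to0$ as $T\to\infty$. On $[T-1,T]$ take $Z=0$, $Y(t)=(T-t)Y(T-1)$ and $u=\dot Y-AY$. Then $J_\rho(0;u)\le-g+(1+|A|)^2\E|Y(T-1)|^2$.
\end{proof}

\begin{Proposition}\label{prop:fix}
Let $k/d<\rho\le1$. For every $n$ there are data such that $\delta_k^\fix>0>\delta^*(\rho)$.
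\end{Proposition}
\begin{proof}
Let $j(t)\in\{1,\dots,d\}$ be congruent to $\lfloor t\rfloor$ modulo $d$. In \eqref{model} take $C_j(t)=\mathbf 1_{\{j=j(t)\}}I$, $N_j=0$ and $2A=\alpha I$, where $k/d<\alpha<\rho$. For a fixed sensor, $\chi(t)=|\Theta e_{j(t)}|^2$ has integral $k$ over each period, so $\int_0^t\chi\le kt/d+k$.

Let $\xi=0$ and $u\in L^2_{\G^\Theta}$. Lemma~\ref{lem:Z} gives $|Z_{j(t)}|^2\le\chi|Z|^2$, and hence
\[
\frac{\mathrm d}{\mathrm dt}\|Y\|_2^2\ge(\alpha-\chi)\|Y\|_2^2-2\|Y\|_2\|u\|_2 .
\]
Since $Y(T)=0$, integration yields
\[
|Y(0)|\le e^{k/2}\int_0^Te^{-(\alpha-k/d)t/2}\|u(t)\|_2\dd t\le e^{k/2}(\alpha-k/d)^{-1/2}\|u\| .
\]
With $g=\frac12e^{-k}(\alpha-k/d)$ we get $\delta_k^\fix\ge1/2$ for every $T$. Now apply Lemma~\ref{lem:negative}.
\end{proof}

A schedule can follow the leading eigenvectors of $\E[YY^\top]$. We therefore replace $\E|Y|^2$ by a function that gives more weight to the small eigenvalues.

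\begin{Lemma}\label{lem:lyap}
Consider \eqref{model} with constant coefficients, and let $p\in[1/2,1)$, $a>0$ and $c\ge0$. For $Y,Z_1,\dots,Z_d\in L^2(\Omega;\R^n)$ and a positive definite matrix $\Sigma\ge\E[YY^\top]$, put
\[
\psi=(\tr\Sigma^p)^{1/(2p)},\qquad w=\Big(\sum_j\E\ip{N_jZ_j}{Z_j}\Big)^{1/2},
\]
\[
\mathcal D=2\tr(A\Sigma^p)+\sum_j\E\big[\ip{\Sigma^{p-1}Z_j}{Z_j}+2\ip{\Sigma^{p-1}Y}{C_jZ_j}\big].
\]
Suppose that
\begin{equation}\label{criterion}
\mathcal D\ge2a\psi^{2p}-2c\,\psi^{2p-1}w
\end{equation}
whenever the $Z_j$ span a subspace of $L^2(\Omega;\R^n)$ of dimension at most $k$. Then, for $g=a/(n+c^2)$, we have $\delta_k^\sch\ge1/2$ for every $T$.
\end{Lemma}
\begin{proof}
Let $u$ be adapted to a scheduled $k$-sensor, and let $\xi=0$. For $\varepsilon>0$ set $\Sigma(t)=\E[Y(t)Y(t)^\top]+\varepsilon e^{2tA}$. It\^o's formula gives, for a.e.\ $t$,
\[
2\psi^{2p-1}\dot\psi=\tr(\Sigma^{p-1}\dot\Sigma)=\mathcal D+2\E\ip{\Sigma^{p-1}Y}u .
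\]
The eigenvalues of $\Sigma$ are at most $\psi^2$, so $\|\Sigma^{p-1}Y\|_2^2\le\tr\Sigma^{2p-1}\le n\psi^{2(2p-1)}$. By Lemma~\ref{lem:Z} we may use \eqref{criterion}, and thus
\[
\dot\psi\ge a\psi-cw-\sqrt n\,\|u(t)\|_2 .
\]
Here $\psi(0)\ge|Y(0)|$, and $\psi(T)\to0$ as $\varepsilon\to0$. Multiply by $e^{-at}$, integrate, and apply the Cauchy--Schwarz inequality to get
\[
|Y(0)|^2\le\frac{n+c^2}{2a}\Big(\|u\|^2+\int_0^Tw^2\dd t\Big).
\]
Since $J(0;u)=-g|Y(0)|^2+\|u\|^2+\int_0^Tw^2\dd t$, the claim follows.
\end{proof}

The exponent $p=2/3$ locates the threshold.

\begin{Proposition}\label{prop:square}
Let $k<\min(d,n^2)$. There is $\rho_1<1$ such that, for each $\rho\in(\rho_1,1]$, some data with constant coefficients satisfy $\delta_k^\sch>0>\delta^*(\rho)$.
\end{Proposition}
\begin{proof}
Here $n\ge2$. Let $C_1=\operatorname{diag}(1,\dots,n)$ and let $C_2$ be the all-ones matrix. Only scalar matrices commute with both. Extend them to linearly independent matrices $C_1,\dots,C_{k+1}$, each symmetric or skew-symmetric. Let the other $C_j$ and all $N_j$ be zero.

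For $\theta\in\R^{k+1}$ and $U\ge0$, put $C_\theta=\sum_{j\le k+1}\theta_jC_j$ and
\[
f(U,\theta)=\tfrac12\sum_j|C_jU-UC_j|^2+\big|U^{1/2}C_\theta U^{1/2}\big|^2 .
\]
On the compact set $|U|=|\theta|=1$, a zero of $f$ would force $U=I/\sqrt n$ and then $C_\theta=0$, which is impossible. So for some $a>0$ we have $f(U,\theta)\ge4a\tr U^2$ whenever $|\theta|=1$. Set $2A=\sum_jC_jC_j^\top-2aI$.

We verify \eqref{criterion} with $p=2/3$ and $c=0$. Let $U=\Sigma^{1/3}$. There is a deterministic unit vector $\theta$ with $\sum_{j\le k+1}\theta_jZ_j=0$. In the sum defining $\mathcal D$ we may therefore replace $C_j$ by $\widehat C_j=C_j-\theta_jC_\theta$ for $j\le k+1$. The terms with $j>k+1$ are nonnegative. Completing the square and using $\E[YY^\top]\le U^3$, we find
\[
\E\big[\ip{U^{-1}Z_j}{Z_j}+2\ip{U^{-1}Y}{\widehat C_jZ_j}\big]\ge-\tr(\widehat C_jU\widehat C_j^\top U).
\]
Summing over $j\le k+1$ gives
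\[
\mathcal D\ge\sum_j\big[\tr(C_jC_j^\top U^2)-\tr(C_jUC_j^\top U)\big]+\tr(C_\theta UC_\theta^\top U)-2a\tr U^2 .
\]
Because $C_jC_j^\top=C_j^\top C_j$, the right side equals $f(U,\theta)-2a\tr U^2$. It is thus at least $2a\tr U^2=2a\psi^{2p}$, and Lemma~\ref{lem:lyap} applies. Lemma~\ref{lem:negative} applies for all $\rho$ close enough to $1$.
\end{proof}

The exponent $p=1/2$ produces the staircase.

\begin{Proposition}\label{prop:stair}
Let $k<n^2\le d$, and put
\[
r=\lfloor k/n\rfloor,\qquad D=\lfloor d/n\rfloor,\qquad\rho_0=\frac rn+\frac{(n-1)(n-r)}D .
\]
If $\rho_0<\rho\le1$, there are data with constant coefficients such that $\delta_k^\sch>0>\delta^*(\rho)$.
\end{Proposition}
\begin{proof}
{\bf Step 1: The coefficients.}

We need unit vectors $z_1,\dots,z_D\in\R^n$, any $n$ of them linearly independent, such that
\begin{equation}\label{frame}
\frac1D\sum_{i=1}^Dz_iz_i^\top=\frac1nI .
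\end{equation}
The classical harmonic frame has these properties. Identify $\R^n$ isometrically with $\{x\in\mathbb C^n:x_{n+1-l}=\bar x_l\}$, and let the $l$th entry of $z_i$ be $n^{-1/2}\exp\big(2\pi\sqrt{-1}\,(l-\frac{n+1}2)\,i/D\big)$. Independence follows from the Vandermonde determinant, and \eqref{frame} follows from $D\ge n$. Let $\kappa>0$ be the least singular value among all matrices formed by $n$ distinct $z_i$.

Label $nD$ of the channels by pairs $(i,b)$ with $1\le i\le D$ and $1\le b\le n$. Choose $\alpha\in(\rho_0,\rho)$ and set
\[
C_{ib}=D^{-1/2}e_bz_i^\top,\qquad N_{ib}=I-z_iz_i^\top,\qquad2A=\alpha I .
\]
On the remaining channels let $C_j=N_j=0$. Then $N_jC_j^\top=0$ and $\sum_jC_jC_j^\top=I$, so Lemma~\ref{lem:negative} applies. It remains to verify \eqref{criterion} with $p=1/2$.

\medskip
{\bf Step 2: All but $n-1$ groups of channels are close to rank $r$.}

Let the $Z_j$ span a space of dimension at most $k$. Define random vectors $\eta_i=(\ip{z_i}{Z_{ib}})_{b\le n}$. Then
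\[
Z_{ib}=\eta_{ib}z_i+N_{ib}Z_{ib},\qquad w^2=\sum_{i,b}\|N_{ib}Z_{ib}\|_2^2 .
\]
Let $q_{i1},\dots,q_{in}$ be orthonormal eigenvectors of $\E[\eta_i\eta_i^\top]$ with eigenvalues $\mu_{il}^2$, where $\mu_{i1}\ge\dots\ge\mu_{in}\ge0$. Call $i$ \emph{exceptional} if $\mu_{i,r+1}>w/\kappa$.

Suppose that $\mathcal I$ is a set of $n$ exceptional indices. The families $\theta=(\theta_i)_{i\in\mathcal I}$ with $\theta_i\in\operatorname{span}\{q_{i1},\dots,q_{i,r+1}\}$ form a space of dimension $n(r+1)>k$. Hence one of them has $\sum_i|\theta_i|^2=1$ and $\sum_{i\in\mathcal I,\,b}\theta_{ib}Z_{ib}=0$. For this family,
\[
w^2\ge\Big\|\sum_{i\in\mathcal I,\,b}\theta_{ib}N_{ib}Z_{ib}\Big\|_2^2
=\Big\|\sum_{i\in\mathcal I}\ip{\theta_i}{\eta_i}z_i\Big\|_2^2
\ge\kappa^2\sum_{i\in\mathcal I}\mu_{i,r+1}^2|\theta_i|^2>w^2 .
\]
This contradiction shows that at most $n-1$ indices are exceptional.

\medskip
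{\bf Step 3: The Lyapunov inequality.}

Now $\psi=\tr\Sigma^{1/2}$. Put $\sigma_i=\ip{\Sigma^{1/2}z_i}{z_i}$. Then $0<\sigma_i\le\psi$, and $D^{-1}\sum_i\sigma_i=\psi/n$ by \eqref{frame}. The vector $\gamma=\Sigma^{-1/2}Y$ satisfies $\E[\gamma\gamma^\top]\le I$. The Cauchy--Schwarz inequality gives
\[
\ip{\Sigma^{-1/2}Z_{ib}}{Z_{ib}}\ge\frac{\eta_{ib}^2}{\sigma_i},\qquad
|\E\ip\gamma{\eta_i}|\le\sum_l\big|\E[\ip\gamma{q_{il}}\ip{\eta_i}{q_{il}}]\big|\le\sum_l\mu_{il}.
\]
Also $\sum_b\ip\gamma{C_{ib}Z_{ib}}=D^{-1/2}\ip\gamma{\eta_i}$, and the unlabelled channels contribute nonnegative terms. Therefore
\[
\mathcal D\ge\alpha\psi+\sum_{i=1}^D\sum_{l=1}^n\Big(\frac{\mu_{il}^2}{\sigma_i}-\frac{2\mu_{il}}{\sqrt D}\Big).
\]
Every term of the double sum is at least $-\sigma_i/D$. So the terms with $l\le r$ add up to at least $-r\psi/n$. Those with $l>r$ and $i$ exceptional add up to at least $-(n-1)(n-r)\psi/D$. Each remaining term is at least $-2w/(\kappa\sqrt D)$. Altogether,
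\[
\mathcal D\ge(\alpha-\rho_0)\psi-\frac{2n\sqrt D}\kappa\,w .
\]
This is \eqref{criterion} with $a=(\alpha-\rho_0)/2$ and $c=n\sqrt D/\kappa$. Lemma~\ref{lem:lyap} completes the proof.
\end{proof}

\subsection{The thresholds and the efficiency}

We can now solve Problem (T).

\begin{Theorem}\label{thm:threshold}
Let $n\ge1$ and $1\le k\le d$. The identity $\delta_k^\bullet=\delta(\F)$ holds for all data satisfying (H1) and (H2) if and only if
\[
\begin{cases}
k\ge\min(d,n),&\bullet=\ad\text{ or }\all,\\
k\ge\min(d,n^2),&\bullet=\sch,\\
k=d,&\bullet=\fix .
\end{cases}
\]
When this condition holds, $\delta_k^\bullet>0$ implies that a unique optimal control exists for every subfiltration of $\F$ and every $\xi$. When it fails, there are data with $\delta_k^\bullet>0$ whose complete-information value is $-\infty$ for every $\xi$.
\end{Theorem}
\begin{proof}
If $k=d$, take $\Theta=I$. The other sufficient conditions follow from \eqref{chain} and Theorem~\ref{thm:compare}, using part (iii) and part (ii) with $r=n$. The statement about subfiltrations holds because $\delta(\G)\ge\delta(\F)$. Necessity and the last assertion follow from Propositions~\ref{prop:all}, \ref{prop:fix} and \ref{prop:square} with $\rho=1$.
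\end{proof}

For Problem (E) we obtain the following.

\begin{Theorem}\label{thm:eff}
Let $n\ge1$ and $1\le k\le d$. The efficiencies over data satisfying (H1) and (H2) have these properties.

(i) If $k<n$, then $\rho^\sch=\rho^\ad=\rho^\all=k/d$. If $k\ge n$, then $\rho^\ad=\rho^\all=1$.

(ii) If $k\le n^2\le d$ and $r=\lfloor k/n\rfloor$, then
\[
\frac rn\le\rho^\sch(n,d,k)\le\frac rn+\frac{(n-1)(n-r)}{\lfloor d/n\rfloor}.
\]
For all $n$ and $k$,
\[
\lim_{d\to\infty}\rho^\sch(n,d,k)=\min\Big\{1,\ \frac1n\Big\lfloor\frac kn\Big\rfloor\Big\}.
\]

(iii) $\rho^\fix\le k/d$.
\end{Theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:compare} and \eqref{chain}, which also give $\rho^\sch=1$ for $k\ge n^2$. Upper bounds that are at least $1$ are trivial. For every $\rho\le1$ above one of the other upper bounds, Proposition~\ref{prop:all}, \ref{prop:stair} or \ref{prop:fix}, respectively, provides data with $\delta_k^\bullet>\delta^*(\rho)$.
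\end{proof}

Taking $d=2$ and $k=1$ in Theorem~\ref{thm:compare} and Proposition~\ref{prop:all} settles the case studied in \cite{LYY}.

\begin{Corollary}\label{cor:two}
Let $d=2$, let (H1) and (H2) hold, and suppose that $\delta(\G^\Theta)\ge\delta_0>0$ for every scheduled $1$-sensor. If $n=1$, then $\delta(\F)\ge\delta_0$. For general $n$, the same conclusion holds after $C_1,C_2,S_1,S_2$ are divided by $\sqrt2$. For each $n\ge2$, no divisor in $[1,\sqrt2)$ guarantees even convexity, and this remains true if the hypothesis is imposed on all $1$-sensors.
\end{Corollary}

\section{Conclusions}

For the problem \eqref{state}--\eqref{cost} with bounded deterministic coefficients, the complete-information convexity modulus is the infimum of the partial-information moduli over $\min(d,n)$ adaptive directions, or over $\min(d,n^2)$ scheduled ones. Neither number can be lowered. The gap between them comes from two different rank constraints. An adaptive sensor limits the rank of the $n\times d$ matrix $Z$ along each path. A schedule limits the span of $Z_1,\dots,Z_d$ in $L^2(\Omega;\R^n)$, where the linear functions of the state can fill $n^2$ dimensions.

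Problem (E) is not settled in every case. For finite $d$ and $n\le k<\min(d,n^2)$ we have only bounds on the scheduled efficiency, and for fixed sensors with $k<d$ only an upper bound. Our results also concern convexity rather than the best sensor for a given terminal state. Finally, the moment matching uses deterministic coefficients, and we do not know the thresholds for random ones.

\begin{thebibliography}{99}
\bibitem{AY} H. Araki and S. Yamagami, An inequality for Hilbert--Schmidt norm, \emph{Comm. Math. Phys.} 81 (1981), 89--96.
\bibitem{Choi} M.-D. Choi, Completely positive linear maps on complex matrices, \emph{Linear Algebra Appl.} 10 (1975), 285--290.
\bibitem{Gy} I. Gy\"ongy, Mimicking the one-dimensional marginal distributions of processes having an It\^o differential, \emph{Probab. Theory Related Fields} 71 (1986), 501--516.
\bibitem{LFD} J. Le Ny, E. Feron and M. A. Dahleh, Scheduling Kalman filters in continuous time, arXiv:0810.5148.
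\bibitem{LYY} J. Li, Z. Yu and W. Yue, Indefinite linear-quadratic optimal control problems of backward stochastic differential equations with partial information, arXiv:2507.14992.
\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, \emph{SIAM J. Control Optim.} 40 (2001), 450--474.
\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.
\bibitem{Sun} J. Sun, Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems, arXiv:2605.28242.
\bibitem{SWeX} J. Sun, J. Wen and J. Xiong, General indefinite backward stochastic linear-quadratic optimal control problems, arXiv:2202.13667.
\bibitem{SWX} J. Sun, Z. Wu and J. Xiong, Indefinite backward stochastic linear-quadratic optimal control problems, arXiv:2104.04747.
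\bibitem{TCPJ} V. Tzoumas, L. Carlone, G. J. Pappas and A. Jadbabaie, LQG control and sensing co-design, arXiv:1802.08376.
\bibitem{WWY} G. Wang, W. Wang and Z. Yan, Linear quadratic control of backward stochastic differential equation with partial information, \emph{Appl. Math. Comput.} 403 (2021), 126164.
\bibitem{WZ} W. Wang and H. Zhang, Indefinite linear quadratic control of mean-field backward stochastic differential equation, arXiv:2412.20650.
\bibitem{ZCJG} A. Zare, Y. Chen, M. R. Jovanovi\'c and T. T. Georgiou, Low-complexity modeling of partially available second-order statistics: theory and an efficient matrix completion algorithm, arXiv:1412.3399.
\end{thebibliography}

\end{document}
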